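# A short convergence proof for the primal-dual Rayleigh quotient iteration for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwetlick and Schreiber proved that their iteration GRQI for $T(\lambda)x=0$ converges quadratically to a simple eigenvalue if $T$ is holomorphic, or real with Lipschitz continuous derivative. The starting vectors may deviate from the eigenvectors by any prescribed angle below $\pi/2$, provided that the starting value is close enough to the eigenvalue. We derive this theorem from a single residual inequality with a two-line proof. The inequality shows that the bordered systems are solvable, bounds the angles of the new vectors, and controls the error of the new Rayleigh quotient. No estimate of the bordered inverse and no analysis of the singularity function is needed. The constants are explicit and at least as good as the original ones.

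**Key words.** nonlinear eigenvalue problem, generalized Rayleigh quotient, bordered matrix, quadratic convergence

**AMS subject classifications.** 65F15, 65H17

## 1. Introduction

Given an $n\times n$ matrix $T(\lambda)$ depending on a scalar $\lambda$, we look for an eigenvalue $\lambda_*$ and unit eigenvectors $x_*,y_*$ with

$$T(\lambda_*)x_*=0,\qquad y_*^HT(\lambda_*)=0. \tag{1.1}$$

Theory and methods for such problems are surveyed in [2].

The algorithm GRQI of Schwetlick and Schreiber [9] improves an approximate triplet $(\lambda,u,v)$ by solving one linear system with the bordered matrix

$$C(\lambda,u,v)=\begin{bmatrix}T(\lambda)&v\\ u^H&0\end{bmatrix},\qquad \|u\|=\|v\|=1, \tag{1.2}$$

and one with its adjoint. It extends a method for linear problems [8]. For the Hermitian case see [11], and for related bordering methods see [1].

The main theorem of [9], Theorem 7 there, asserts local quadratic convergence at a simple eigenvalue. Its proof treats each step as a Newton step for the *singularity function* $\mu(\lambda)$, the last diagonal entry of $C^{-1}$. This function changes with $u$ and $v$, so uniform estimates are required. They are obtained by inverting $C(\lambda_*,u,v)$ blockwise in singular vector coordinates, applying the perturbation lemma, proving Lipschitz bounds for $C^{-1}$ and $\dot\mu$, and bounding $|\dot\mu|$ from below. A further computation gives the angles of the new vectors.

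After recalling the algorithm in Section 2, we replace this chain in Section 3 by one observation. The new right vector has a residual parallel to $v$. The length of such a residual is controlled by its component along $y_*$, and that component is $O(|\lambda-\lambda_*|)$ by (1.1). The same reasoning applies to a hypothetical null vector of $C$, so it also proves that the step can be carried out. Section 4 compares the resulting constants with those of [9].

The remaining ingredients are known, and we prove what we use. Bounding an angle by a residual divided by a singular value is the principle of the $\sin\theta$ theorems [12]; see [3] for nonlinear problems. The second-order accuracy of two-sided Rayleigh quotients goes back to Ostrowski [6] and Lancaster [4]. Bounds in terms of angles for nonlinear problems are due to Schreiber and Schwetlick [7, 10], and part (c) of our proof is an estimate of their kind. O'Leary and Stewart [5] obtain quadratic convergence for a related linear method that inserts singular vectors into such a quotient. Our contribution is the reduction of the whole convergence theorem to Lemma 2 below.

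Norms are Euclidean or spectral, and a dot denotes $d/d\lambda$. For unit vectors $a,b$, the angle $\angle(a,b)\in[0,\pi/2]$ is defined by $\cos\angle(a,b)=|a^Hb|$. Its sine is the length of the component of $a$ orthogonal to $b$, so

$$|a^Hw|\le\|w\|\sin\angle(a,b)\qquad\text{whenever } w\perp b. \tag{1.3}$$

## 2. The algorithm

**Algorithm 1. GRQI** [9]

**Input:** $(\lambda_0,u_0,v_0)$ with $\|u_0\|=\|v_0\|=1$.

For $i=0,1,2,\dots$, pass from $(\lambda,u,v)=(\lambda_i,u_i,v_i)$ to $(\lambda_+,u_+,v_+)=(\lambda_{i+1},u_{i+1},v_{i+1})$ as follows.

**S1:** With $C=C(\lambda,u,v)$, solve

$$C\begin{bmatrix}x\\ \mu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C^H\begin{bmatrix}y\\ \nu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix}. \tag{2.1}$$

**S2:** Set $u_+=x/\|x\|$ and $v_+=y/\|y\|$.

**S3:** Set

$$\lambda_+=\lambda-\frac{v_+^HT(\lambda)u_+}{v_+^H\dot T(\lambda)u_+}. \tag{2.2}$$

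In [9] the systems (2.1) are also written in terms of the corrections $x-u$ and $y-v$, which gives the same iterates. The quotient in (2.2) does not depend on the scaling of the vectors, so (2.2) is the update (2.5) analyzed in [9]. Since $\mu=-y^HT(\lambda)x$, it equals $\lambda+\mu/(y^H\dot T(\lambda)x)$. The minus sign in step S4 of the listing in [9] is a misprint: for the scalar function $T(\lambda)=\lambda$ it would give $\lambda_+=2\lambda$.

## 3. Convergence analysis

We use the hypotheses of [9] and treat the complex and the real case together.

**Definition 1.** Let $\mathbb F=\mathbb C$ or $\mathbb R$, let $\tau_*>0$, and put $S_*=\{\lambda\in\mathbb F:|\lambda-\lambda_*|\le\tau_*\}$. A function $T$ with values in $\mathbb F^{n\times n}$ satisfies *Assumption* (A) if the following hold.

(i) $T$ is differentiable on $S_*$ (holomorphic near $S_*$ if $\mathbb F=\mathbb C$), and $\dot T$ is Lipschitz continuous on $S_*$ with constant $L$.

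(ii) The kernels of $T_*:=T(\lambda_*)$ and $T_*^H$ are spanned by unit vectors $x_*$ and $y_*$, respectively, and $\alpha:=|y_*^H\dot T(\lambda_*)x_*|>0$.

**Remark.** Condition (ii) says that $\lambda_*$ is a simple zero of $\det T$. Indeed, the derivative of $\det T$ at $\lambda_*$ is $\operatorname{tr}(\operatorname{adj}(T_*)\dot T(\lambda_*))$. The adjugate is a nonzero multiple of $x_*y_*^H$ if $T_*$ has rank $n-1$, and it vanishes if the rank is smaller.

Assume (A), and set $M=\|\dot T(\lambda_*)\|+L\tau_*>0$. For $\lambda\in S_*$ write

$$\delta=|\lambda-\lambda_*|,\qquad R=T_*-T(\lambda)+(\lambda-\lambda_*)\dot T(\lambda).$$

Integrating $\dot T$ along the segment from $\lambda_*$ to $\lambda$ gives the Taylor bounds

$$\|T(\lambda)-T_*\|\le M\delta,\qquad \|R\|\le\tfrac12L\delta^2. \tag{3.1}$$

Let $\sigma$ be the smallest positive singular value of $T_*$, with $\sigma=1$ if $n=1$. Fix $0<\varepsilon_0<\pi/2$, and let $\mathcal K(\varepsilon_0)$ be the set of pairs $(u,v)$ of unit vectors in $\mathbb F^n$ with $\angle(u,x_*)\le\varepsilon_0$ and $\angle(v,y_*)\le\varepsilon_0$. With $c=\cos\varepsilon_0$ and $s=\sin\varepsilon_0$, define

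$$K_0=\frac{2M}{\sigma c},\qquad Q_0=\frac{L+2\sigma K_0^2}{\alpha},\qquad \tau_0=\min\Big\{\tau_*,\ \frac1{2Q_0},\ \frac{cs}{K_0}\Big\}. \tag{3.2}$$

**Lemma 2.** *Assume* (A). *Let $\lambda\in S_*$, $(u,v)\in\mathcal K(\varepsilon_0)$ and $\|z\|=1$. If $T(\lambda)z$ is a multiple of $v$, then*

$$\sigma\sin\angle(z,x_*)\le\|T_*z\|\le\sigma K_0\delta. \tag{3.3}$$

*If $T(\lambda)^Hz$ is a multiple of $u$, the same holds with $y_*,T_*^H$ in place of $x_*,T_*$.*

*Proof.* The left inequality holds by the definition of $\sigma$. From $|y_*^Hv|\ge c$, $y_*^HT_*=0$ and (3.1) we get

$$c\,\|T(\lambda)z\|\le|y_*^HT(\lambda)z|=|y_*^H(T(\lambda)-T_*)z|\le M\delta,$$

and therefore

$$\|T_*z\|\le\|T(\lambda)z\|+M\delta\le 2M\delta/c=\sigma K_0\delta.$$

For the second assertion, replace the matrices by their adjoints and interchange $u$ with $v$ and $x_*$ with $y_*$. $\square$

This is all the preparation that the theorem needs.

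**Theorem 3** (Schwetlick and Schreiber [9, Theorem 7]). *Assume* (A), *let $0<\varepsilon_0<\pi/2$, and let $K_0,Q_0,\tau_0>0$ be given by* (3.2), *so that $Q_0\tau_0\le1/2$. If $(u_0,v_0)\in\mathcal K(\varepsilon_0)$ and $\lambda_0\in\mathbb F$ satisfies $|\lambda_0-\lambda_*|\le\tau_0$, then every step of GRQI is well defined. With $\xi_i=\angle(u_i,x_*)$ and $\eta_i=\angle(v_i,y_*)$, we have for all $i\ge0$*

$$|\lambda_{i+1}-\lambda_*|\le Q_0|\lambda_i-\lambda_*|^2\le\tfrac12|\lambda_i-\lambda_*|, \tag{3.4}$$

$$\max\{\sin\xi_{i+1},\sin\eta_{i+1}\}\le K_0|\lambda_i-\lambda_*|\le\frac{K_0}{Q_0}\Big(\frac12\Big)^{2^i}. \tag{3.5}$$

*In particular, $\lambda_i\to\lambda_*$, $\xi_i\to0$ and $\eta_i\to0$.*

*Proof.* Consider one step from $(\lambda,u,v)$ with $(u,v)\in\mathcal K(\varepsilon_0)$ and $\delta\le\tau_0$. Then $K_0\delta\le cs$ and $Q_0\delta\le1/2$.

(a) *The new vectors.* Suppose that $T(\lambda)z+\zeta v=0$ and $u^Hz=0$. If $z\ne0$, scale so that $\|z\|=1$. Then (1.3) and Lemma 2 give the contradiction

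$$c\le|x_*^Hu|\le\sin\angle(x_*,z)\le K_0\delta<c.$$

Hence $z=0$, and then $\zeta=0$. So $C$ is nonsingular.

The solutions of (2.1) satisfy $u^Hx=v^Hy=1$, so $u_+$ and $v_+$ are defined. Since $T(\lambda)x=-\mu v$ and $T(\lambda)^Hy=-\nu u$, Lemma 2 applies to both. It bounds their angles $\xi_+,\eta_+$ with $x_*,y_*$ by

$$\max\{\sin\xi_+,\sin\eta_+\}\le K_0\delta\le s. \tag{3.6}$$

In particular, $(u_+,v_+)\in\mathcal K(\varepsilon_0)$.

(b) *The denominator $d=v_+^H\dot T(\lambda)u_+$.* Multiply $x_*$ and $y_*$ by scalars of modulus one so that $x_*^Hu_+\ge0$ and $y_*^Hv_+\ge0$. This changes neither $\alpha$ nor any angle. Then $\|u_+-x_*\|^2=2(1-\cos\xi_+)\le2\sin^2\xi_+$, and likewise for $v_+-y_*$. Replacing first $\dot T(\lambda)$ by $\dot T(\lambda_*)$, and then the two vectors by $x_*$ and $y_*$, we obtain

$$|d-y_*^H\dot T(\lambda_*)x_*|\le L\delta+2\sqrt2\,MK_0\delta\le\alpha Q_0\delta\le\alpha/2.$$

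The second inequality uses $2M\le\sigma K_0$. Thus $|d|\ge\alpha/2$, and $\lambda_+$ is defined.

(c) *The new value.* By (2.2) and the definition of $R$,

$$d\,(\lambda_+-\lambda_*)=v_+^HRu_+-v_+^HT_*u_+.$$

Since $T_*u_+\perp y_*$, the bounds (1.3), (3.3) and (3.6) give $|v_+^HT_*u_+|\le\|T_*u_+\|\sin\eta_+\le\sigma K_0^2\delta^2$. With (3.1) it follows that

$$|\lambda_+-\lambda_*|\le\frac2\alpha\Big(\frac L2+\sigma K_0^2\Big)\delta^2=Q_0\delta^2\le\frac\delta2.$$

The new triplet therefore satisfies the same hypotheses as the old one. By induction all steps are defined, and (3.4) and the first inequality in (3.5) hold. Finally, $e_i=Q_0|\lambda_i-\lambda_*|$ satisfies $e_0\le1/2$ and $e_{i+1}\le e_i^2$, so $e_i\le(1/2)^{2^i}$. $\square$

Thus the eigenvalue approximations converge $Q$-quadratically and both angles converge $R$-quadratically. The proof never inverts $T(\lambda)$, so it includes the case that some $\lambda_i$ equals $\lambda_*$.

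## 4. Comparison of constants

The shorter argument loses nothing quantitatively. Let $T_*^\dagger$ be the Moore–Penrose inverse of $T_*$, and put $N_0=(\|T_*^\dagger\|^2+2)^{1/2}/c^2$. In our notation, the proof in [9] produces

$$K_0'=\frac{2N_0M}{c},\qquad Q_0'=\frac{4N_0^2L+16N_0^3M^2}{\alpha},\qquad \tau_0'=\min\Big\{\tau_*,\ \frac1{2Q_0'},\ \frac{s}{K_0'}\Big\}.$$

Since $N_0\ge\max\{1,1/(\sigma c^2)\}$, we have

$$\frac{K_0}{c}=\frac{2M}{\sigma c^2}\le K_0',\qquad \alpha Q_0=L+\frac{8M^2}{\sigma c^2}\le\alpha Q_0'.$$

Hence $K_0\le K_0'$, $Q_0\le Q_0'$ and $\tau_0\ge\tau_0'$. For fixed $T$ and $\varepsilon_0\to\pi/2$, the radius $\tau_0$ is of order $c^2$, whereas $\tau_0'$ is of order $c^6$. The next example shows that the orders given by (3.2) in this limit cannot be improved in general.

**Example 1.** Let $T(\lambda)=\operatorname{diag}(\lambda,1)$, $\lambda_*=0$ and $\tau_*=1$. Then $M=\alpha=\sigma=1$ and $L=0$. For $s\ge1/8$, formula (3.2) gives

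$$K_0=2/c,\qquad Q_0=8/c^2,\qquad \tau_0=c^2/16.$$

Take $u=(c,s)^T$ and $v=(c,-s)^T$. Then $\det C=\lambda s^2-c^2$, so the step breaks down at $\lambda=c^2/s^2$. For all other $\lambda$, the vector $u_+$ is a multiple of $(c,-\lambda s)^T$ and $v_+^H$ is a multiple of $(c,\lambda s)$. Consequently

$$\tan\xi_+=\frac sc\,|\lambda|,\qquad \lambda_+=\frac{s^2}{c^2}\,\lambda^2.$$

Any constants for which the conclusion of Theorem 3 holds must therefore satisfy $K_0\ge s/c$, $Q_0\ge s^2/c^2$ and $\tau_0<c^2/s^2$.

## 5. Conclusions

Under Assumption (A), local quadratic convergence of GRQI follows from the fact that the new residuals are parallel to the old bordering vectors. Lemma 2 turns this fact into an estimate that depends on those vectors only through $\cos\varepsilon_0$, so updating them causes no extra work. The bound on $\|C^{-1}\|$ in [9] remains informative about the conditioning of the linear systems, but the convergence theorem does not require it.

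## References

[1] A. L. Andrew, K. E. Chu, and P. Lancaster, *On the numerical solution of nonlinear eigenvalue problems*, Computing, 55 (1995), pp. 91–111.

[2] S. Güttel and F. Tisseur, *The nonlinear eigenvalue problem*, Acta Numer., 26 (2017), pp. 1–94.

[3] Z. Jia and Q. Zheng, *An analysis of the Rayleigh–Ritz and refined Rayleigh–Ritz methods for regular nonlinear eigenvalue problems*, arXiv:2212.00302.

[4] P. Lancaster, *A generalised Rayleigh quotient iteration for lambda-matrices*, Arch. Rational Mech. Anal., 8 (1961), pp. 309–322.

[5] D. P. O'Leary and G. W. Stewart, *On the convergence of a new Rayleigh quotient method with applications to large eigenproblems*, Electron. Trans. Numer. Anal., 7 (1998), pp. 182–189.

[6] A. M. Ostrowski, *On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors. III*, Arch. Rational Mech. Anal., 3 (1959), pp. 325–340.

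[7] K. Schreiber, *Nonlinear Eigenvalue Problems: Newton-type Methods and Nonlinear Rayleigh Functionals*, PhD thesis, Technische Universität Berlin, 2008.

[8] H. Schwetlick and R. Lösche, *A generalized Rayleigh quotient iteration for computing simple eigenvalues of nonnormal matrices*, Z. Angew. Math. Mech., 80 (2000), pp. 9–25.

[9] H. Schwetlick and K. Schreiber, *A primal-dual Jacobi–Davidson-like method for nonlinear eigenvalue problems*, Report ZIH-IR-0613, Technische Universität Dresden, 2006; corrected version, March 2007.

[10] H. Schwetlick and K. Schreiber, *Nonlinear Rayleigh functionals*, Linear Algebra Appl., 436 (2012), pp. 3991–4016.

[11] A. Spence and C. Poulton, *Photonic band structure calculations using nonlinear eigenvalue techniques*, J. Comput. Phys., 204 (2005), pp. 65–81.

[12] P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT, 12 (1972), pp. 99–111.
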